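# Exact Kurdyka–Łojasiewicz Exponents for Maxima of Smooth Convex Functions and for Convex Piecewise Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Kurdyka–Łojasiewicz (KL) exponent of a maximum of $m$ convex $C^\infty$ functions on $\mathbb R^n$ at a minimizer, with no constraint qualification or second order condition. If any exponent below one is valid, as is always the case for analytic functions, then the smallest valid exponent is $1-1/p$, where $p$ is one or an even integer. We obtain $p$ from a decreasing sequence of polyhedral cones. For quadratics, $p=2^d$ with $d\le\min\{m,n\}$, and $d$ can be computed in polynomial time from rational data and a rational minimizer. The same list of exponents applies to every finite convex piecewise quadratic function with $m$ pieces, whatever the shape of its regions. For analytic data, a class of descent methods that includes the proximal point method converges linearly if $p\le2$. If $p>2$, its error is of exact order $k^{-p/(p-2)}$ from an open set of starting points. As a special case, we classify all instances of Jiang and Li's minimax reformulation of the generalized trust region subproblem.

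## 1 Introduction

We study the convex minimax problem

$$\text{(M)}\qquad \min_{x\in\mathbb R^n}\ H(x):=\max\{h_1(x),\dots,h_m(x)\},$$

where the $h_i:\mathbb R^n\to\mathbb R$ are convex and infinitely differentiable. We assume that the solution set $S$ is nonempty and normalize the optimal value to $0$.

A solvable smooth convex program takes this form once its objective gap is listed together with its constraints. The form also arises from nonconvex problems. Jiang and Li [12] reduced the generalized trust region subproblem (GTRS), under a definiteness condition on its matrix pencil, to (M) with two convex quadratics. To analyze their steepest descent method, they proved the KL inequality with exponent $1/2$ in the easy case, and they found a hard case instance that requires $3/4$. They asked whether $3/4$ is the exponent in the hard case, and what happens with more than two functions.

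For a convex function, the KL inequality with exponent $1-1/p$ is equivalent to the error bound $\operatorname{dist}(x,S)\le CH(x)^{1/p}$ [5]. Such a bound holds for some $p$ when the data are analytic [16], and much work has gone into upper estimates of $p$. For polynomials, the estimates of Li, Mordukhovich and Pham [14] grow exponentially with $n$. So do those of Borwein, Li and Yao [6] for convex polynomials. Convex piecewise quadratic functions admit $p=2$ when their regions are polyhedral [15], which is usually not true of $H$.

The closest earlier result is due to Wang and Pang [20]. For convex quadratic systems they obtained $p=2^\sigma$, where $\sigma\le m$ is a degree of singularity that counts degenerate inequalities. With [5], this already gives the upper estimate $3/4$ for two quadratics. Their bound is sharp in the worst case but not for each instance. For example, the system $x_1^2\le0$, $x_j^2\le x_1$ $(2\le j\le m)$ has $\sigma=m$, although $p=4$ suffices. Sturm [19] proved a bound of the same kind for linear matrix inequalities. Sharp exponents have been obtained for problems with a single quadratic constraint, including sphere constrained problems [8, 9], the trust region subproblem [13] and the equality constrained GTRS [21]. For one smooth convex function of finite type, the exact exponent follows from the normal form of Schulz [18]. We know of no earlier description of the exact exponent of a general instance of (M), even for quadratics.

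Our main contribution is such a description. We prove the following.

1. If $H$ has any Hölder error bound at a minimizer, then it has a best one. Its order $p$ is a product of at most $\min\{m,n\}$ even integers and is given by an explicit recursion on polyhedral cones (Theorem 2.4). The same cones determine the local shape of the sublevel sets up to constant factors (Theorem 2.10).
2. For quadratics the KL exponent belongs to $\{0,\frac12,\frac34,\frac78,\dots\}$. For rational polynomials of fixed degree, it is computable in polynomial time from a rational minimizer (Theorem 2.11). Corollary 2.12 identifies the GTRS instances with exponent $3/4$. These results answer both questions of [12].
3. Every finite convex piecewise quadratic function with $m$ pieces has, at each minimizer, KL exponent $1-2^{-d}$ with $d\le\min\{m,n\}$. Its regions need not be polyhedral, and it need not be the maximum of its pieces (Theorem 3.1).
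4. For analytic data with $p>2$, the sublinear rate predicted by the KL inequality is attained, from an open set of starting points, by every method satisfying a standard descent inequality (Theorem 4.1).

The integrality of $p$ comes from convexity and smoothness together. The nonconvex polynomial $(x_1^3-x_2^4)^2+x_1^8$ has order $32/3$, and the convex function $|x|^s$ has order $s$ for every real $s\ge1$.

Our recursion is a weighted version of facial reduction [1, 7]. Facial reduction finds the constraints that hold with equality on $S$. We also record the rate at which each of them is forced to zero, using the subspaces introduced in [18], and we construct points that attain all these rates.

Section 2 treats problem (M) and its consequences for convex programs. Section 3 deals with piecewise quadratic functions, and Section 4 with convergence rates. Section 5 contains concluding remarks.

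**Notations.** The norm is Euclidean, $\mathcal B(x,\rho)$ is a closed ball, and ri and aff denote relative interior and affine hull. We put $S_\epsilon=\{x:H(x)\le\epsilon\}$ and let $W$ be the subspace parallel to $\operatorname{aff}S$. We write $A\lesssim B$ if $A\le CB$ with a constant that may depend on the instance but not on the running point, accuracy or iteration. We write $A\asymp B$ if also $B\lesssim A$. Statements about $\epsilon$ refer to all sufficiently small $\epsilon>0$.

## 2 Exact exponent of the minimax problem

In this section we derive a formula for the KL exponent of $H$. We first recall the two inequalities involved.

**Definition 2.1.** Let $f$ be a proper closed convex function with minimum value $0$ and solution set $S$, and let $\bar x\in S$. For $\theta\in[0,1)$ and $p\ge1$, consider

$$f(x)^\theta\lesssim\operatorname{dist}(0,\partial f(x)),\tag{1}$$

$$\operatorname{dist}(x,S)\lesssim f(x)^{1/p},\tag{2}$$

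each required for all $x$ near $\bar x$ with $f(x)$ positive and small. The smallest valid $\theta$ and $p$, when they exist, are the *KL exponent* and the *growth order* of $f$ at $\bar x$.

**Lemma 2.2** ([5, Theorem 5]). *Inequality (2) holds with $p$ if and only if (1) holds with $\theta=1-1/p$.*

The next assumption is necessary for an exponent to exist. It holds at every minimizer when the $h_i$ are analytic [16].

**Assumption 2.3.** *The function $H$ satisfies (2) at $\bar x$ for some finite $p$.*

### 2.1 A sequence of polyhedral cones

Fix $\bar x\in S$ and translate it to the origin. Let $I=\{i:h_i(0)=0\}$. For $i\in I$ and integers $k\ge1$, define

$$a_i=\nabla h_i(0),\qquad r_i(x)=h_i(x)-a_i^\top x,\qquad N_i^k=\{v:r_i(tv)=O(|t|^{k+1})\text{ as }t\to0\}.$$

Each $r_i$ is convex and nonnegative. Since $0\le r_i(t(u+v))\le\frac12r_i(2tu)+\frac12r_i(2tv)$, the sets $\mathbb R^n=N_i^1\supseteq N_i^2\supseteq\cdots$ are subspaces.

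We define cones $K_1,K_2,\dots$ and *levels* $q_i\in\{1,2,\dots,\infty\}$ together by

$$\begin{aligned}K_p&=\{v:\ a_i^\top v\le0\text{ for all }i\in I,\quad v\in N_i^{\lfloor p/q_i\rfloor}\text{ whenever }q_i<p\},\\ q_i&=\inf\{p\ge1:\ a_i\perp K_p\}.\end{aligned}\tag{3}$$

This is a valid recursion, because the levels below $p$ are determined by $K_1,\dots,K_{p-1}$.

Put $U_p=\operatorname{span}K_p$ and $U_0=\mathbb R^n$. The cones decrease, and each is the intersection of $K_1$ with a subspace. Hence $K_p=K_1\cap U_p$, and every change of the cone lowers its dimension. Let $p^*\ge1$ be the first index from which the sequence is constant.

**Theorem 2.4.** *Under Assumption 2.3, the growth order of $H$ at $\bar x$ is $p^*$, and its KL exponent is $1-1/p^*$. The number $p^*$ is the same for all $\bar x\in S$. It has the form*

$$p^*=k_1k_2\cdots k_d,\qquad 0\le d\le\min\{m,n\},\qquad k_1,\dots,k_d\text{ positive even integers}.\tag{4}$$

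*If the $h_i$ are polynomials of degree at most $D$, the factors satisfy $k_j\le D$. Every such product occurs.*

The arithmetic part of the theorem follows directly from the recursion.

**Lemma 2.5.** *If $p\ge2$ and $K_p\ne K_{p-1}$, then $p$ has the form (4). For polynomials of degree at most $D$, the factors are at most $D$.*

*Proof.* Every $i$ with $q_i<p$ satisfies $K_{p-1}\subseteq N_i^{\lfloor(p-1)/q_i\rfloor}$. A change at step $p$ therefore requires $p=kq_i$ and $N_i^k\ne N_i^{k-1}$ for some $i$ and $k\ge2$. Then $r_i(tv)=ct^k+O(|t|^{k+1})$ for some $v$ and some $c\ne0$. As $r_i\ge0$, the integer $k$ is even. In the polynomial case, $k\le D$.

If $q_i\ge2$, the definition of the level gives $K_{q_i}\ne K_{q_i-1}$, and we repeat the argument with $q_i$ in place of $p$. The process ends at level one. Each factor uses a different index $i$ and a different drop in dimension, so there are at most $\min\{m,n\}$ factors. ∎

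As an illustration, take $H=\max\{x_1^2,\ x_2^4-x_1,\ x_3^2-x_2\}$. The distinct cones are

$$K_1=\{v_1\ge0,\ v_2\ge0\},\quad K_2=\{v_1=0,\ v_2\ge0\},\quad K_8=\{v_1=v_2=0\},\quad K_{16}=\{0\}.$$

The levels are $1,2,8$, and the KL exponent is $15/16$. If we add the function $x_2^6$, the equation $v_2=0$ appears at step $6$. The third level then becomes $6$, and the exponent becomes $11/12$.

### 2.2 Shape of the sublevel sets

We now show that $K_p$ describes the directions in which $S_\epsilon$ extends beyond the scale $\epsilon^{1/p}$. The first lemma is a form of Schulz's theorem [18]. We include its proof.

**Lemma 2.6.** *Let $i\in I$, and let $\ell>k\ge1$ be integers with $\ell$ even. Then $\operatorname{dist}(x,N_i^k)^k\lesssim r_i(x)+\|x\|^\ell$ near $0$.*

*Proof.* Let $r=r_i+\|\cdot\|^\ell$, and define $N^s$ from $r$ as above. Then $N^s=N_i^s$ for $s<\ell$, and $N^\ell=\{0\}$. Choose an orthonormal basis $e_j$ and integers $2\le s_j\le\ell$ with $N^s=\operatorname{span}\{e_j:s_j>s\}$. In this basis, set $\Delta_\delta=\operatorname{diag}(\delta^{1/s_j})$.

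For bounded $x$, convexity gives

$$0\le r(\Delta_\delta x)\le\frac1n\sum_jr(n\delta^{1/s_j}x_je_j)\lesssim\delta.$$

The Taylor polynomial $T$ of $r$ of degree $\ell$ satisfies $r(\Delta_\delta x)-T(\Delta_\delta x)=o(\delta)$. Thus the coefficients of $T(\Delta_\delta x)/\delta$ stay bounded. Each is a constant times a power of $\delta$, so they converge. Consequently $r(\Delta_\delta x)/\delta$ converges locally uniformly to a nonnegative convex polynomial $P$ with $P(\Delta_\delta x)=\delta P(x)$.

The zero set of $P$ is convex and contains $0$. With any segment it contains the whole line, so it is a subspace. Being invariant under $\Delta_{1/2}$, it is spanned by eigenvectors of $\Delta_{1/2}$. Such an eigenvector $v$ involves only basis vectors with one common value $s_j=s$, so $v\perp N^s$. But $P(v)=0$ means $r(tv)=o(t^s)$, that is, $v\in N^s$. Hence $P$ is positive away from $0$.

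For small $x\ne0$, take $\delta=\sum_j|x_j|^{s_j}$. Then $\Delta_\delta^{-1}x$ lies in a fixed compact set that excludes $0$, so $r(x)\gtrsim\delta$. Finally, $\operatorname{dist}(x,N^k)\lesssim\max_{s_j\le k}|x_j|\le\delta^{1/k}$. ∎

**Proposition 2.7.** *For every $p\ge1$ and every even $\ell>p$,*

$$\operatorname{dist}(x,K_p)\lesssim\big(H(x)+\|x\|^\ell\big)^{1/p}\quad\text{near }0.$$

*Proof.* Put $\epsilon=H(x)+\|x\|^\ell\le1$ and use induction on $p$. For every $i\in I$, we have $a_i^\top x\le h_i(x)\le\epsilon$.

Suppose $q_i<p$. Since $a_i\perp K_{q_i}$, the induction hypothesis gives $|a_i^\top x|\lesssim\epsilon^{1/q_i}$. Hence $r_i(x)=h_i(x)-a_i^\top x\lesssim\epsilon^{1/q_i}$. With $k=\lfloor p/q_i\rfloor$, Lemma 2.6 yields

$$\operatorname{dist}(x,N_i^k)\lesssim\epsilon^{1/(kq_i)}\le\epsilon^{1/p}.$$

So $x$ violates each linear condition defining $K_p$ by $O(\epsilon^{1/p})$. By Hoffman's bound [11], the distance to a nonempty polyhedron is at most a constant times the largest violation. ∎

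**Remark 2.8.** If $h_i$ is quadratic with Hessian $A_i$, then $N_i^k=\operatorname{Null}(A_i)$ for $k\ge2$, and $\operatorname{dist}(x,\operatorname{Null}(A_i))^2\lesssim r_i(x)$ on all of $\mathbb R^n$. For quadratic data, the same induction therefore gives $\operatorname{dist}(x,K_p)\lesssim H(x)^{1/p}$ on the whole set $S_1$, even when that set is unbounded.

The next proposition shows that nothing was lost in these estimates. Starting from a direction in $K_{p-1}$, we add one correction at each smaller scale. The correction at scale $\epsilon^{1/q}$ creates the slack needed by the functions of level $q$.

**Proposition 2.9.** *For every $p\ge2$ there is $c>0$ such that*

$$\sup\{\operatorname{dist}(\epsilon^{1/p}y,S_\epsilon):\ y\in K_{p-1},\ \|y\|\le c\}=o(\epsilon^{1/p}).$$

*Proof.* For $2\le s\le p$, choose $v_s\in\operatorname{ri}K_{s-1}$ with $\|v_s\|\le1$. If $q_i\ge s$, then $a_i$ is nonpositive and not identically zero on $K_{s-1}$. Hence there is $\gamma>0$ with $a_i^\top v_s\le-\gamma$ whenever $q_i\ge s$.

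Let $0<\eta\le c\le1/2$, and let $y\in K_{p-1}$ with $\|y\|\le c$. Define

$$x=\sum_{s=2}^p\epsilon^{1/s}y_s,\qquad y_s=cv_s\ \ (s<p),\qquad y_p=y+\eta v_p.$$

Each $y_s$ lies in $K_{s-1}$ and has norm at most $2c$. In particular, $a_i^\top y_s\le0$ for all $i\in I$.

Consider an index with $q=q_i<p$. We claim that $t\mapsto r_i(ty_s)$ vanishes at $0$ to order at least $\max\{2,s/q\}$. The order is always at least $2$, which suffices when $q\ge s-1$. When $q<s-1$, we have $y_s\in N_i^{\lfloor(s-1)/q\rfloor}$, so the order is at least $\lfloor(s-1)/q\rfloor+1\ge s/q$. Convexity and Taylor's theorem now give

$$r_i(x)\le\max_s r_i\big((p-1)\epsilon^{1/s}y_s\big)\le Cc^2\epsilon^{1/q},$$

where $C$ does not depend on $c,\eta,y$ or $\epsilon$. Fix $c$ with $Cc^2\le1$ and $Cc\le\gamma$. There are three cases.

1. If $q_i=1$, then $h_i(x)\le r_i(x)\le\epsilon$.
2. If $2\le q_i<p$, the term with $s=q_i$ gives $h_i(x)\le(-\gamma c+Cc^2)\epsilon^{1/q_i}\le0$.
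3. If $q_i\ge p$, the term with $s=p$ gives $h_i(x)\le-\gamma\eta\epsilon^{1/p}+O(\epsilon^{2/p})$, which is negative for small $\epsilon$.

The functions with $i\notin I$ are negative near $0$. So for each fixed $\eta$ we have $x\in S_\epsilon$ for all small $\epsilon$, uniformly in $y$. Moreover, $\|x-\epsilon^{1/p}y\|\le\eta\epsilon^{1/p}+O(\epsilon^{1/(p-1)})$. As $\eta$ is arbitrary, the result follows. ∎

To combine the two propositions, define the width of the sublevel set in the direction $\xi$ by

$$w_\xi(\epsilon)=\max\{\xi^\top(x-x'):\ x,x'\in S_\epsilon\cap\mathcal B(\bar x,\rho)\}.$$

Up to constant factors, this does not depend on $\bar x\in S$ or on $\rho>0$. Indeed, a contraction towards another minimizer by a small fixed factor maps $S_\epsilon$ into itself. It also maps $\mathcal B(\bar x,\rho)$ into any prescribed ball around that minimizer, and it multiplies all widths by the same factor.

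**Theorem 2.10.**

1. *For each $p\ge1$, we have $U_p^\perp=\{\xi:w_\xi(\epsilon)=o(\epsilon^{1/(p+1)})\}$. In particular, the subspaces $U_p$ and the number $p^*$ do not depend on the minimizer.*
2. *Under Assumption 2.3, $U_{p^*}=W$, and $w_\xi(\epsilon)\asymp\epsilon^{1/p}$ for every $\xi\in U_p^\perp\setminus U_{p-1}^\perp$.*
3. *Under Assumption 2.3, rescale each space $U_{p-1}\cap U_p^\perp$ by $\epsilon^{-1/p}$ and leave $W$ fixed. The image of $S_\epsilon\cap\mathcal B(0,\rho)$ then stays bounded and contains a ball of fixed radius.*

*Proof.* 1. Let $\xi\perp U_p$ and $x\in S_\epsilon\cap\mathcal B(0,1)$. Take an even $\ell>p(p+1)$ and put $t=\epsilon^{1/\ell}$. Then $H(tx)+\|tx\|^\ell\le2\epsilon$. Proposition 2.7, applied to $tx$, gives

$$|\xi^\top x|\lesssim\epsilon^{1/p-1/\ell}=o(\epsilon^{1/(p+1)}).$$

If $\xi\not\perp U_p$, choose a short $y\in K_p$ with $\xi^\top y\ne0$. Proposition 2.9, with $p+1$ in place of $p$, gives

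$$w_\xi(\epsilon)\gtrsim\epsilon^{1/(p+1)}.\tag{5}$$

2\. A bound $\operatorname{dist}(x,S)\lesssim H(x)^\alpha$ near $\bar x$ also holds near some point of $\operatorname{ri}S$. By item 1, we may take that point as the origin. If $\xi\not\perp W$, then $w_\xi(\epsilon)\gtrsim1$. If $\xi\perp W$, then $w_\xi(\epsilon)\lesssim\epsilon^\alpha$. Item 1 thus shows that $W\subseteq U_p$ for all $p$, with equality for large $p$.

Let $x\in S_\epsilon$ be near $0$, and write $x=z+y$ with $z\in W$ and $y\perp W$. Since $-z\in S$, convexity gives $H(y/2)\le\epsilon$. Also $\|y\|\lesssim\epsilon^\alpha$. Apply Proposition 2.7 to $y/2$ with an even $\ell>\max\{p,1/\alpha\}$. For $\xi\perp U_p$, it gives $|\xi^\top x|=|\xi^\top y|\lesssim\epsilon^{1/p}$.

The matching lower bound is (5) when $p\ge2$. When $p=1$, it holds because $H$ is locally Lipschitz, so that $S_\epsilon$ contains a ball around $0$ of radius proportional to $\epsilon$.

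3\. Boundedness follows from item 2. For each $p\ge2$, choose short vectors $y\in K_{p-1}$ whose projections form a basis of $U_{p-1}\cap U_p^\perp$. Proposition 2.9 provides corresponding points $\epsilon^{1/p}(y+o(1))$ of $S_\epsilon$. For $p=1$, use $\epsilon$ times a short basis of $U_1^\perp$. Complete the list with points of $S\cap\mathcal B(0,\rho)$ that form a basis of $W$.

After rescaling, the matrix of these $n$ points is bounded. It is block triangular up to $o(1)$, and its diagonal blocks have nonsingular limits. The simplex spanned by these points and $0$ is therefore bounded and has volume bounded below. It thus contains a ball of fixed radius. ∎

*Proof of Theorem 2.4.* We first show that, near $\bar x$,

$$\operatorname{dist}(x,S)\lesssim\operatorname{dist}(x,\operatorname{aff}S)+H(x).\tag{6}$$

Let $J$ consist of the indices for which $h_j$ does not vanish identically on $S$. These functions are negative on $\operatorname{ri}S$. Put $S'=\{x\in\operatorname{aff}S:h_j(x)\le0,\ j\in J\}$. Let $B$ be an open ball around $\bar x$ on which a Hölder error bound holds, and fix $z\in B\cap\operatorname{ri}S$.

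Suppose that $x\in B\cap S'\setminus S$, and let $b$ be the last point of $S$ on the segment $[z,x]$. For $i\notin J$, the smooth function $h_i$ vanishes on $[z,b]$. It therefore vanishes to infinite order at $b$ along this line. For $j\in J$, we have $h_j\le0$ on $[z,x]$. Thus $H(b+t(x-b))=O(t^\ell)$ as $t\downarrow0$, for every $\ell$.

On the other hand, a hyperplane of $\operatorname{aff}S$ that supports $S$ at $b$ misses $z$. Hence $\operatorname{dist}(b+t(x-b),S)\gtrsim t$. This contradicts the error bound, so $B\cap S'=B\cap S$.

Now project a point $x$ near $\bar x$ onto $\operatorname{aff}S$. The projection violates the inequalities in $J$ by $O(e)$, where $e$ is the right side of (6). Moving it a fraction $O(e)$ of the way to $z$ gives a point of $B\cap S'$. This proves (6).

Theorem 2.10 and (6) give (2) with $p=p^*$. If $p^*>1$, take $\xi\in W^\perp\setminus U_{p^*-1}^\perp$. Its width shows that every ball around $\bar x$ contains points of $S_\epsilon$ at distance $\gtrsim\epsilon^{1/p^*}$ from $S$. So no smaller order is valid. Lemma 2.2 gives the KL exponent, and Lemma 2.5 gives (4).

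Finally, take $h_1=x_1^{k_1}$ and $h_j=x_j^{k_j}-x_{j-1}$ for $2\le j\le d$. In (3), the equation $v_j=0$ appears at step $k_1\cdots k_j$, so $p^*=k_1\cdots k_d$. Repeated functions and unused variables do not change this value, and $H=0$ gives the empty product. ∎

### 2.3 Computation of the exponent and the hard case of the GTRS

For quadratics with Hessians $A_i$, the recursion (3) takes the following form.

> **Algorithm 1.** KL exponent of a maximum of convex quadratics
>
> **Input:** a minimizer $\bar x$, its active set $I$, and $a_i=\nabla h_i(\bar x)$.
>
> 1. Set $d=0$ and $K=\{v:a_i^\top v\le0,\ i\in I\}$.
> 2. Set $K'=\{v\in K:A_iv=0\text{ for all }i\in I\text{ with }a_i\perp K\}$.
> 3. If $K'=K$, return $1-2^{-d}$. Otherwise replace $K$ by $K'$, increase $d$ by one, and go to step 2.

**Theorem 2.11.** *For convex quadratics, Algorithm 1 stops with $d\le\min\{m,n\}$ and returns the KL exponent of $H$. For rational convex polynomials of fixed maximal degree $D$, the KL exponent is computable in polynomial time if a rational minimizer is part of the input.*

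*Proof.* For quadratics, Lemma 2.5 shows that the cones change only at powers of two. Since $N_i^k=\operatorname{Null}(A_i)$ for $k\ge2$, step 2 maps $K_{2^d}$ to $K_{2^{d+1}}$. Once this map fixes a cone, the sequence is constant. Theorem 2.4 gives the first assertion.

For polynomials, let $P$ be the degree $k$ Taylor form of $r_i$, restricted to $N_i^{k-1}$. It is the limit of $r_i(tv)/t^k$ as $t\downarrow0$, so it is convex. Its zero set is $N_i^k$. A finite convex function that is constant on one line is constant on all parallel lines. Hence $N_i^k$ consists of those $v\in N_i^{k-1}$ for which the derivative of $P$ along $v$ is the zero polynomial. This is a linear system in $v$. For fixed $D$, all the $N_i^k$ are thus found in polynomial time.

In (3), it suffices to visit $p=1$ and the at most $mD$ numbers $kq_i$ with $k\le D$, in increasing order. Each test $a_i\perp K_p$ is a linear program. These tests identify the implicit equalities of $K_p$, and hence its dimension. ∎

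The reformulation of the GTRS in [12] has $m=2$ and $\operatorname{Null}(A_1)\cap\operatorname{Null}(A_2)=\{0\}$.

**Corollary 2.12.** *Let $h_1,h_2$ be convex quadratics whose Hessians have no common nonzero null vector, and let $\bar x$ minimize $H$. The KL exponent is $3/4$ if and only if, after a possible exchange of indices,*

$$h_1(\bar x)=h_2(\bar x),\qquad\nabla h_1(\bar x)=0,\qquad0\ne\nabla h_2(\bar x)\in\operatorname{Range}(A_1)\ne\mathbb R^n.\tag{7}$$

*Otherwise it is $0$ or $1/2$.*

*Proof.* We have $d\le2$, and $d=2$ requires two active functions, say with $q_1=1$ and $q_2=2$. If $a_1\ne0$ and $a_1\perp K_1$, Farkas' lemma makes $a_2$ a negative multiple of $a_1$, and then $q_2=1$. So $q_1=1<q_2$ is equivalent to $a_1=0\ne a_2$.

In that case $K_2=\{v\in\operatorname{Null}(A_1):a_2^\top v\le0\}$, and $q_2=2$ is equivalent to $a_2\in\operatorname{Range}(A_1)$. Then $K_2=\operatorname{Null}(A_1)$ and $K_4=\{0\}$. These differ exactly when $A_1$ is singular. ∎

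### 2.4 Convex programs and convex quadratic reformulations

The results also apply to programs with explicit constraints, again without a constraint qualification.

**Corollary 2.13.** *Let $f,g_1,\dots,g_m$ be analytic convex functions on $\mathbb R^n$, and put $\nu(\epsilon)=\inf\{f(x):g_j(x)\le\epsilon\text{ for all }j\}$. Assume that $\nu(0)$ is attained, and let $F$ be the feasible set for $\epsilon=0$.*

1. *At every solution, the function equal to $f-\nu(0)$ on $F$ and to $+\infty$ elsewhere has a growth order that is one or even. For quadratic data it is a power of two.*
2. *If the solution set is bounded and no Lagrange multiplier exists, then $\nu(0)-\nu(\epsilon)\asymp\epsilon^{1/q}$ for an even integer $q$.*

*Proof.* 1. Work in $\operatorname{aff}F$. Constraints that vanish on $F$ vanish on $\operatorname{aff}F$ by analyticity, and we drop them. The others are negative at a point $z\in\operatorname{ri}F$. Let $H$ be the maximum of $f-\nu(0)$ and the remaining constraints. Then $H=f-\nu(0)$ on $F$. A point with $H\le\epsilon$ becomes feasible, with objective gap $O(\epsilon)$, after moving a fraction $O(\epsilon)$ of the way to $z$. The two functions therefore have the same growth order, and Theorem 2.4 applies.

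2\. Take $H=\max\{f-\nu(0),g_1,\dots,g_m\}$ on $\mathbb R^n$, with a solution at the origin. Let $a=\nabla f(0)$, and let $q$ be the level of the first function. It is finite because $a\perp W$. By Farkas' lemma, $q=1$ would give a Lagrange multiplier. So $q\ge2$, and $q$ is even by Lemma 2.5.

The set $S_1$ is bounded, and the perturbed solutions lie in $S_\epsilon$. There we have $\nu(0)-f(x)\le-a^\top x\lesssim\epsilon^{1/q}$ by Theorem 2.10. Conversely, choose a short $y\in K_{q-1}$ with $a^\top y<0$. Proposition 2.9 gives $x\in S_\epsilon$ with $f(x)-\nu(0)=\epsilon^{1/q}(a^\top y+o(1))$. ∎

The restriction to powers of two also limits what a convex quadratic reformulation can express. Second order cone constraints represent $|u|^s$ for every rational $s\ge1$ [3]. Convex quadratic inequalities cannot represent even $|u|^3$.

**Corollary 2.14.** *For real $s\ge1$, the set $\{(u,t):|u|^s\le t\}$ is the projection of a set defined by finitely many convex quadratic inequalities if and only if $s\in\{1,2,4,8,\dots\}$.*

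*Proof.* The case $s=1$ is polyhedral, and repeated squaring gives the other powers of two. Conversely, minimize $t$ over such a lifted set, and form $H$ as in the proof of Corollary 2.13, item 1. The correction used there shows that $\sup_{S_\epsilon}|u|\asymp\epsilon^{1/s}$. The coordinate $u$ vanishes on $S$. By Theorem 2.10, Remark 2.8 and Lemma 2.5, the same supremum has order $\epsilon^{1/p}$ for a power of two $p$. Hence $s=p$. ∎

## 3 Convex piecewise quadratic functions

In this section we drop the maximum structure. We call $f:\mathbb R^n\to\mathbb R$ *piecewise quadratic with $m$ pieces* if there are polynomials $h_1,\dots,h_m$ of degree at most two with $f(x)\in\{h_1(x),\dots,h_m(x)\}$ for every $x$. Nothing is assumed about the regions. As the Huber function shows, a piece may exceed $f$ outside its region, so the proof of Proposition 2.7 no longer applies.

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and piecewise quadratic with $m$ pieces. At each minimizer, its growth order is $2^d$ and its KL exponent is $1-2^{-d}$, for some integer $0\le d\le\min\{m,n\}$.*

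Here $d$ may depend on the minimizer. We normalize $\min f=0$ and write $S$ for the solution set.

We may assume that the pieces are distinct. Their values are then pairwise different on an open dense semialgebraic set. On each component of this set, $f$ agrees with one piece, which must be convex. By continuity, all other pieces can be discarded. So every piece is convex, and $f$ is semialgebraic.

We use the following standard fact [4]: as $\epsilon\downarrow0$, a semialgebraic function of $\epsilon$ is either eventually zero or equal to $(c+o(1))\epsilon^\alpha$, with $c\ne0$ and $\alpha$ rational.

**Proposition 3.2.** *Suppose $0\in S$, and let $C_\epsilon=\{x:\|x\|\le1,\ f(x)\le\epsilon\}$. If $\xi\ne0$ is orthogonal to $S$, then $\max_{C_\epsilon}|\xi^\top x|\asymp\epsilon^{2^{-d}}$ for an integer $d\ge0$. This integer is at most $n$ and at most the number of nonaffine pieces.*

*Proof.* We rescale $C_\epsilon$ so that it converges to a convex body, and then examine the equations of the limiting boundary.

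*Step 1: the limit body.* For every $\xi\ne0$, we have $\max_{C_\epsilon}|\xi^\top x|\asymp\epsilon^{\alpha(\xi)}$ with $\alpha(\xi)$ rational. Boundedness and local Lipschitz continuity give $0\le\alpha(\xi)\le1$. If $\xi\perp S$, the maximum tends to zero, so $\alpha(\xi)>0$.

The sets $\{\xi:\alpha(\xi)\ge\alpha\}\cup\{0\}$ are nested subspaces. In an orthonormal basis adapted to them, the coordinates have *weights* $\alpha_j$ such that $\alpha(\xi)=\min\{\alpha_j:\xi_j\ne0\}$.

Let $\Delta_\epsilon=\operatorname{diag}(\epsilon^{\alpha_j})$ and $\Gamma_\epsilon=\Delta_\epsilon^{-1}C_\epsilon$. These convex sets are uniformly bounded. Their support functions are semialgebraic in $\epsilon$, and hence converge pointwise. So $\Gamma_\epsilon$ converges in the Hausdorff metric to a compact convex set $\Gamma$ containing $0$.

For $0<t\le1$, the inclusion $C_{t\epsilon}\subseteq C_\epsilon$ gives $\Delta_t\Gamma\subseteq\Gamma$. If $\Gamma$ did not span $\mathbb R^n$, its orthogonal complement would therefore contain an eigenvector $\xi$ of $\Delta_{1/2}$. Such a vector involves coordinates of a single weight $\alpha=\alpha(\xi)$. But then

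$$\max_\Gamma|\xi^\top x|=\lim_{\epsilon\downarrow0}\epsilon^{-\alpha}\max_{C_\epsilon}|\xi^\top x|>0,$$

a contradiction. Thus $\Gamma$ has nonempty interior.

*Step 2: its boundary.* Every boundary point of $\Gamma_\epsilon$ is a zero of $\|\Delta_\epsilon x\|^2-1$ or of some $h_i(\Delta_\epsilon x)-\epsilon$. Expand these expressions in powers of $\epsilon$. Write $\epsilon^{\omega_i}g_i(x)$, $0\le i\le m$, for their lowest order nonzero terms, so that $0\le\omega_i\le1$. Every boundary point of $\Gamma$ is a limit of boundary points of the $\Gamma_\epsilon$. Hence

$$\partial\Gamma\subseteq\bigcup_i\{g_i=0\}.\tag{8}$$

If $\omega_i=0$, then $g_i$ involves only coordinates of weight zero. Suppose $\omega_i>0$. If $g_i$ contains $x_jx_k$, then $\alpha_j+\alpha_k=\omega_i$. Since the Hessian of $h_i$ is positive semidefinite, $h_i$ also contains $x_j^2$ and $x_k^2$. Thus $2\alpha_j\ge\omega_i$ and $2\alpha_k\ge\omega_i$, and both weights equal $\omega_i/2$.

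So $g_i$ is a quadratic form in the coordinates of weight $\omega_i/2$, plus an affine function of the coordinates of weight $\omega_i$. Its constant term is $-1$ if $\omega_i=1$, and $0$ otherwise.

*Step 3: the weights.* Form a graph whose vertices are the positive weights and the number $1$. For each $i$ with $\omega_i>0$, join $\omega_i/2$ to $\omega_i$ if both the quadratic part and the affine part of $g_i$ are nonzero.

Suppose that some component does not contain $1$. Write $x=(y,z)$, where $y$ collects the coordinates whose weights lie in that component. By Step 2, each $g_i$ either depends only on $z$, or depends only on $y$ and satisfies $g_i(\Delta_ty)=t^{\omega_i}g_i(y)$.

Choose $(y,z)$ in the interior of $\Gamma$ with $y\ne0$ and all $g_i(y,z)\ne0$. The curve $(\Delta_ty,z)$, $t\ge1$, avoids the zeros of every $g_i$. By (8), it stays in $\Gamma$. This is impossible, because the curve is unbounded.

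The graph is therefore connected, and every positive weight has the form $2^{-d}$. A path from $2^{-d}$ to $1$ uses $d$ different edges, which come from different nonaffine pieces. It also passes through $d$ different coordinate weights below $1$. This gives both bounds on $d$. ∎

To pass from linear functions to the distance from $S$, we need to control the relative boundary of $S$.

**Lemma 3.3.** *There are finitely many nonconstant affine functions $\phi_j$, all nonpositive on $S$, such that on bounded sets*

$$\operatorname{dist}(x,S)\lesssim f(x)+\sum_j\max\{\phi_j(x),0\}.$$

*Proof.* Include the equations of $\operatorname{aff}S$, with both signs, among the $\phi_j$. By local Lipschitz continuity, it then suffices to work within $\operatorname{aff}S$. There $S$ contains a ball $\mathcal B(z,\rho)$.

For $x\notin S$, let $b$ be the last point of $S$ on $[z,x]$. Just beyond $b$ on this segment, $f$ agrees with one piece $h$. This piece vanishes at $b$ but not identically. Classify the points $x$ by the first such piece in the list. The classes are semialgebraic, so their interiors are dense in the complement of $S$. By continuity, we need only treat $x$ in one of these interiors. Then $h$ vanishes on a neighbourhood of $b$ in $\partial S$.

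If $h$ takes a negative value, put $g=h$. Otherwise the zero set of $h$ is an affine subspace. It contains an open part of $\partial S$, so it is a hyperplane, and we let $g$ be an affine function defining it. In both cases, $\nabla g$ is bounded away from zero on bounded subsets of $\{g=0\}$.

Near $b$, the topological hypersurface $\partial S$ lies in the smooth hypersurface $\{g=0\}$, so the two coincide. The tangent hyperplane at $b$ thus supports $S$, and

$$|\nabla g(b)^\top(b-z)|\ge\rho\|\nabla g(b)\|.$$

The slope of $g$ at $b$ along the segment is therefore bounded away from zero. If $g=h$, this slope is the right derivative of $f$, and convexity gives $f(x)\gtrsim\|x-b\|$. In the other case, choose the sign of $g$ so that $g\le0$ on $S$, and include it among the $\phi_j$. Then $g(x)\gtrsim\|x-b\|$. At most $m$ functions are added in this way. ∎

*Proof of Theorem 3.1.* Translate the minimizer to the origin. Near $0$, only the functions of Lemma 3.3 with $\phi_j(0)=0$ contribute.

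For each of them, $f_j=\max\{f,-\phi_j\}$ is convex and piecewise quadratic, with no new nonaffine piece. It is minimized at $0$, and $\phi_j$ vanishes on its solution set. Proposition 3.2 gives

$$\max\{|\phi_j(x)|:\ \|x\|\le1,\ f_j(x)\le\epsilon\}\asymp\epsilon^{2^{-d_j}},\qquad d_j\le\min\{m,n\}.\tag{9}$$

Let $d$ be the largest $d_j$, or $0$ if there is none. Since $f_j=f$ where $\phi_j>0$, Lemma 3.3 and (9) give (2) with $p=2^d$.

Suppose $d=d_j\ge1$. The constraint $f_j\le\epsilon$ implies $\phi_j\ge-\epsilon$, so the maximum in (9) is attained where $\phi_j>0$. At such a point, $f(x)\le\epsilon$ and $\operatorname{dist}(x,S)\gtrsim\phi_j(x)\gtrsim\epsilon^{2^{-d}}$. Both properties survive a contraction towards $0$ by a fixed factor. So no smaller order is valid in any neighbourhood of $0$. Lemma 2.2 gives the KL exponent. ∎

## 4 Exact convergence rates of descent methods

We return to (M). A KL exponent ordinarily yields only an upper bound on the error of an algorithm [2]. In this section we use the shape of the sublevel sets to show that the bound is attained. Open sets of slow solutions are known in a similar role for semilinear parabolic equations [10].

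Fix $L>0$. We call a sequence $\{x_k\}$ *admissible* if there are step sizes $0<\beta_k\le1/L$, with $\max\{\beta_k,\beta_{k+1}\}=1/L$ for all $k$, such that

$$H(x_{k+1})\le H(u)+\frac{\|x_k-u\|^2-\|x_{k+1}-u\|^2}{2\beta_k}\qquad\text{for all }u.\tag{10}$$

The proximal point method with step $1/L$ is admissible. If the gradients $\nabla h_i$ are $L$-Lipschitz, so is the linearization method [17, Section 2.3],

$$x_{k+1}=\arg\min_x\ \max_i\{h_i(x_k)+\nabla h_i(x_k)^\top(x-x_k)\}+\tfrac L2\|x-x_k\|^2.$$

In both cases, (10) follows from the strong convexity of the subproblem.

The first algorithm of [12] is also admissible. It sets $x_{k+1}=x_k-\beta_kg$ with $g\in\partial H(x_k)$ and decreases $H$ by at least $\beta_k\|g\|^2/2$. Together with the subgradient inequality, this gives (10). Each of its shortened steps is followed by a step with $\beta=1/L$.

**Theorem 4.1.** *Let the $h_i$ be analytic and convex, and put $p=p^*$.*

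1. *If $p\le2$, then $H(x_k)$ and $\operatorname{dist}(x_k,S)$ tend to zero at least geometrically for every admissible sequence.*
2. *If $p>2$, every admissible sequence satisfies*
$$H(x_k)\lesssim k^{-p/(p-2)},\qquad\operatorname{dist}(x_k,S)\lesssim k^{-1/(p-2)}.$$
3. *If $p>2$, there is a nonempty open set $\Omega$, depending only on $H$ and $L$, such that both estimates hold with $\asymp$ for every admissible sequence starting in $\Omega$.*

*Proof.* Write $\delta_k=\operatorname{dist}(x_k,S)$. Taking $u=x_k$ in (10) gives

$$\|x_{k+1}-x_k\|^2\le\tfrac2L\big(H(x_k)-H(x_{k+1})\big).\tag{11}$$

Taking $u\in S$ shows that the distance to each minimizer is nonincreasing. The sequence is therefore bounded. By Theorem 2.4 and compactness, $H(x_k)\gtrsim\delta_k^p$. Whenever $\beta_k=1/L$, it follows that

$$\delta_k^2-\delta_{k+1}^2\ge\tfrac2LH(x_{k+1})\gtrsim\delta_{k+1}^p.\tag{12}$$

For $p\le2$, this gives a contraction at least every second step. Since $H(x_k)\lesssim\delta_k$, item 1 follows.

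For $p>2$ and $\delta\le\delta_0$, (12) shows that $O(\delta^{2-p})$ indices satisfy $\delta/2<\delta_k\le\delta$. Summing over dyadic ranges gives $\delta_k\lesssim k^{-1/(p-2)}$. Summing (12) between $k$ and $2k$ gives $\lfloor k/2\rfloor H(x_{2k})\le L\delta_k^2/2$. This proves item 2.

For item 3, place the origin in $\operatorname{ri}S$ and choose a small $\rho$ with $W\cap\mathcal B(0,2\rho)\subseteq S$. We claim that, for every sufficiently small $c_1>0$,

$$\sup\{\operatorname{dist}(x,S_{\epsilon/2}):\ x\in S_\epsilon,\ \|x\|\le\rho,\ \operatorname{dist}(x,S)\le c_1\epsilon^{1/p}\}=o(\epsilon^{1/p}).\tag{13}$$

Write such a point as $x=z+y$, with $z\in W$ and $y\perp W$. Then $\|y\|\le c_1\epsilon^{1/p}$ and $H(y/2)\le\epsilon$. Let $y'$ be the projection of $y$ onto $K_{p-1}$. Proposition 2.7, with an even $\ell\ge p$, gives $\|y-y'\|\lesssim\epsilon^{1/(p-1)}$. As $\|y'\|\le\|y\|$, Proposition 2.9 gives $u\in S_\epsilon$ with $\|u-2y'\|=o(\epsilon^{1/p})$. The midpoint of $u$ and $2z\in S$ lies in $S_{\epsilon/2}$ and is within $o(\epsilon^{1/p})$ of $x$. This proves (13).

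Define

$$\Omega=\{x:\ \|x\|<\rho,\ H(x)<\epsilon_0,\ \operatorname{dist}(x,S)>c_1\epsilon_0^{1/p}\}.$$

By Theorem 2.10, we can fix $c_1$ so small that $\Omega$ is nonempty for all small $\epsilon_0$. Put $\eta=c_1(1-2^{-1/p})/4$. Since $p>2$, we can then fix $\epsilon_0$ so that both $\sqrt{2\epsilon/L}$ and the supremum in (13) are at most $\eta\epsilon^{1/p}$ for all $\epsilon\le\epsilon_0$.

Let $x_0\in\Omega$, so that all iterates lie in $\mathcal B(0,\rho)$. Set $\epsilon_j=2^{-j}\epsilon_0$, and let $k_j$ be the first index with $H(x_k)\le\epsilon_j$. We show by induction that

$$\delta_{k_j}>c_1\epsilon_j^{1/p}.\tag{14}$$

This holds for $j=0$. Assume it for $j$, and put $\tau=\epsilon_j^{1/p}$. By (11), every step from $k_j$ onwards has length at most $\eta\tau$.

If $\delta_{k_{j+1}}>c_1\tau$, there is nothing to prove. Otherwise, let $k\in(k_j,k_{j+1}]$ be the first index with $\delta_k\le c_1\tau$. Then $\delta_k>(c_1-\eta)\tau$. By (13), some $u\in S_{\epsilon_{j+1}}$ satisfies $\|x_k-u\|\le\eta\tau$.

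For $k<l<k_{j+1}$ we have $H(x_l)>H(u)$, so (10) gives $\|x_l-u\|\le\|x_{l-1}-u\|$. Allowing for the last step, we get $\|x_{k_{j+1}}-x_k\|\le3\eta\tau$. Hence

$$\delta_{k_{j+1}}>(c_1-4\eta)\tau=c_1\epsilon_{j+1}^{1/p},$$

which completes the induction.

By the error bound, there is a fixed integer $s$ with $\delta_{k_{j+s}}\le\frac12c_1\epsilon_j^{1/p}$ for all $j$. Between $k_j$ and $k_{j+s}$, the sequence therefore travels at least $\frac12c_1\epsilon_j^{1/p}$. The Cauchy–Schwarz inequality and (11) give

$$\tfrac14c_1^2\epsilon_j^{2/p}\le(k_{j+s}-k_j)\,\frac{2\epsilon_j}{L}.$$

Thus $k_j\gtrsim\epsilon_j^{-(p-2)/p}$ for $j\ge s$. For such $j$ and $k_j\le k<k_{j+1}$, we obtain $H(x_k)>\epsilon_j/2\gtrsim k^{-p/(p-2)}$. By (14), we also have $\delta_k\ge\delta_{k_{j+1}}\gtrsim k^{-1/(p-2)}$. ∎

**Remark 4.2.** Since every $p>2$ is even, the slowest rate of an admissible method on an analytic instance is either at least geometric or one of $k^{-2},k^{-3/2},k^{-4/3},\dots$. In particular, the first algorithm of [12] converges linearly from every starting point unless (7) holds, even in the hard case. When (7) holds, its objective error is $O(k^{-2})$ from every starting point and of exact order $k^{-2}$ from an open set.

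## 5 Concluding remarks

We have shown that the KL exponent of a maximum of smooth convex functions, whenever it exists, is determined by the polyhedral recursion (3). The recursion also gives the local shape of the sublevel sets and, for analytic data, the exact sublinear rates of admissible descent methods. For quadratics the growth order is always a power of two, and this remains true for all finite convex piecewise quadratic functions.

Several questions remain. We have not estimated the constants in (1) and (2), which can be large near a degenerate instance. Our computation of the exponent requires an exact minimizer, and it would be useful to certify the exponent from an approximate one. Finally, the proof of Theorem 3.1 gives no procedure comparable to Algorithm 1, and we do not know whether an efficient one exists.
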